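# Cycling Can Undo Learning: Lower Bounds for Multi-epoch SGD and Aggressive Online Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms are often trained by cycling through a sample in a fixed order and keeping the final model. We show that this can destroy almost all that the first epoch has learned, even for smooth convex losses and noise-free i.i.d. data. With step size $1/\log_2 n$, one epoch of stochastic gradient descent on $n$ examples has risk $O(\log n/n)$. For every $\varepsilon>0$ we construct problems on which both the risk and the training loss exceed $n^{-\varepsilon}$ after polylogarithmically many epochs. The same happens to the test error of the multi-class Passive-Aggressive algorithm. We also prove that reshuffling, or dividing the step size by the number of epochs, restores the rate $1/n$ up to logarithmic factors.

## 1. Introduction

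An online algorithm becomes a batch learner when it is run on a training set for several epochs. Luo et al. [9] use their multi-class multi-kernel algorithm OM-2 in this way, and they observe that enough epochs bring its test accuracy to the level of batch solvers. OM-2 is *aggressive*: it also updates on correct predictions with a small margin, by an amount proportional to the violation. Such updates have been justified through mistake bounds [9, 12]. Those bounds control a sum of losses along the run, and they do not control the model that is finally tested.

The basic case of this question is stochastic gradient descent (SGD) on smooth convex losses with a common zero. Attia et al. [1] showed that the last iterate of one epoch has risk $O(\log n/n)$ with step size $1/\log_2 n$, and $O(n^{-1/2})$ with step size 1. Generalization bounds for longer runs rest on stability or margins, and typically use full gradients or sampling with replacement [7, 8, 14, 15]. The Perceptron is optimal when it is cycled until convergence [6]. Analyses of a fixed order for general convex losses use steps of order $1/n$ [2, 11].

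The known negative results concern other regimes. Lower bounds on forgetting under cyclic projections let an adversary choose the order [4, 17]. The overfitting example of [18] uses non-smooth losses. The gap between a single shuffle and reshuffling in [13] is polynomial in the number $k$ of epochs. Since smooth gradient steps never increase the distance between two runs, one might expect $k$ epochs in a random fixed order to cost at most a factor $\mathrm{poly}(k)$ over the first epoch.

In this paper we show that the worst-case risk can be $\exp(k^{\Omega(1)})/n$, and that it reaches $n^{-\varepsilon}$ with $k=\mathrm{polylog}(n)$. To our knowledge this is the first lower bound that grows superpolynomially in $k$ for smooth convex losses in random order. We complement it with upper bounds for two simple remedies.

Section 2 introduces the setting and Section 3 states the results. Section 4 describes the hard distribution, and Section 5 concludes.

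## 2. Preliminaries

**Loss function.** A *problem* consists of a distribution of examples $\xi$, a loss $f(w,\xi)\ge0$ that is convex in $w$ with 1-Lipschitz gradient, a starting point $w_0$, and a vector $u$ with $f(u,\xi)=0$ for all $\xi$. We write $U=\|w_0-u\|$. The risk is $R(w)=\mathbb E f(w,\xi)$, and $\hat R(w)$ is the average loss on the training set.

We use two standard facts. First, $\|\nabla f\|^2\le2f$, so $\sqrt{2f}$ is 1-Lipschitz. Second, a gradient step of size $\eta\le1$ is a nonexpansive map [7].

**Projections.** Let $\xi$ be a closed convex set with Euclidean projection $\Pi_\xi$. The loss $\frac12\mathrm{dist}(w,\xi)^2$ is convex with 1-Lipschitz gradient, and its gradient step is $w\leftarrow w+\eta(\Pi_\xi w-w)$. Projections of this kind also model continual learning [4, 5].

**Multi-class classification.** Given a joint feature map $\phi$, the predicted label maximizes $w\cdot\phi(x,y)$. An example $(x,y)$ has one *difference vector* $z=\phi(x,y)-\phi(x,y')$ for each $y'\neq y$. A distribution has margin $\gamma$ if some $u$ satisfies $u\cdot z\ge1$ and $\|u\|\|z\|\le1/\gamma$ for all difference vectors.

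The Passive-Aggressive algorithm (PA) [3] starts at zero. On each example it selects the difference vector with the smallest $w\cdot z$ and sets
$$w\leftarrow w+\frac{\max\{1-w\cdot z,0\}}{\|z\|^2}\,z .$$
When $\|z\|^2=2$ and $w\cdot z\ge0$, this is also the step of OM-2 with $p=2$ along $z$. On mistakes, OM-2 caps the step.

### 2.1. Multi-epoch Online Learning

We study the following procedure on an i.i.d. sample.

**Algorithm 1** Fixed-order SGD

1. **Input:** $\xi_1,\dots,\xi_n$, step size $\eta$, number of epochs $k$
2. **for** $t=0,\dots,kn-1$ **do** $w_{t+1}=w_t-\eta\nabla f(w_t,\xi_{1+(t\bmod n)})$
3. **Output:** $w_{kn}$

The *reshuffled* variant uses an independent uniformly random order in each epoch.

## 3. Analysis of the Algorithm

Our main result is the following lower bound.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\eta\le1$, and let $L\ge2$, $k\ge CL^4/\eta^5$ and $n\ge k^{L/2+2}$ be integers. There is a problem with $U=1$ on which Algorithm 1 satisfies*
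$$\min\big\{\mathbb E R(w_{kn}),\ \mathbb E\hat R(w_{kn})\big\}\ \ge\ \frac1{k^5n}\left(\frac{\eta^5k}{CL^4}\right)^{L/2}.$$
*Each loss is half the squared distance to a polyhedron defined by at most three inequalities.*

*Proof.* All proofs are in Appendix A. □

Take $L$ to be a small multiple of $(\eta^5k)^{1/4}$. For large $\eta^5k$ and sufficiently large $n$, the bound becomes $\exp(\Omega((\eta^5k)^{1/4}))/(k^5n)$. Hence no guarantee of the form $\mathrm{poly}(k)/n$ holds for $\eta=k^{-a}$ with $0\le a<1/5$. Choosing $L$ as large as $n$ permits shows that almost the whole rate can be lost.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$ and let $n$ be large enough. For every $\eta\in[1/\log_2n,1]$ and every $k$ with $(\log_2n)^{20/\varepsilon}\le k\le n^{\varepsilon/15}$, there is a problem with $U=1$ on which the expected risk and training loss of Algorithm 1 are at least $n^{-\varepsilon}$.*

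By exchangeability, the bound on the training loss also holds for some fixed training set that is shuffled once. The effect persists when we count classification mistakes.

**Corollary 2.** *Fix $\varepsilon\in(0,1)$, let $n$ be large enough, and let $k=\lceil(\log_2n)^{20/\varepsilon}\rceil$. There are a joint feature map with four labels and a distribution with margin $\gamma=n^{-o(1)}$ on which PA has expected test error at least $n^{-\varepsilon}$ after $k$ epochs in fixed order.*

On the same distribution, the mistake bound $1/\gamma^2$ of PA [3] shows that a uniformly chosen hypothesis from the first epoch has expected error at most $n^{-1+o(1)}$.

### 3.1. Two Remedies

**Theorem 2.** *There are absolute constants $c,C'>0$ such that the following hold for every problem, all $n\ge4$ and all $k\ge1$.*

*(a) If $\eta\le c/(k\log_2^{3/2}(kn))$, then Algorithm 1 satisfies $\mathbb ER(w_{kn})\le C'U^2/(\eta kn)$.*

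*(b) If $\eta\le1/\log_2n$, then the reshuffled variant satisfies $\mathbb ER(w_{kn})\le C'(\eta^{-1}+\eta k\log_2^2n)\,U^2/n$.*

For $U=1$, $\eta=1/\log_2n$ and $k=\lceil(\log_2n)^{20/\varepsilon}\rceil$, reshuffling therefore guarantees risk $\mathrm{polylog}(n)/n$, while a fixed order can give $n^{-\varepsilon}$.

## 4. The Hard Distribution

### 4.1. The Mechanism

The distribution makes SGD locate the end of its own training sequence.

A *carrier* is an example that averages a shared variable with a private variable of its own, much as in plate models of chromatography [10]. Under repeated epochs, a pulse stored in the private variables advances by one carrier per epoch and spreads only diffusively. It can therefore travel many times its own width.

The first example of a frequent type, the *sampler*, is singled out because it collects the largest share of a quantity present only at the start. It then signals when the pulse crosses the boundary between epochs. A *relay* is violated only when the pulse covers both its own position and that boundary. This selects a relay near the end of the sample, which launches a new pulse among denser carriers.

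Each level narrows the pulse by a factor of order $\sqrt{\eta k}/L$, while its amplitude falls by a factor independent of $k$. The last relay displaces the model so late that none of the *probes*, the examples that would repair the damage, comes after it.

### 4.2. Definition

Set
$$\alpha=\frac\eta2,\quad G=\frac{20}\eta,\quad \kappa=\frac1{100G},\quad \Theta=\frac{30}{\alpha^2},\quad \Delta=30\sqrt{\frac k\eta},\quad P=8L\Delta,\quad \Lambda=\frac k{2L\Delta},$$
$$\pi=\frac{\Lambda^{L-1}}n,\qquad \mu_\ell=\frac{8k\Lambda^{\ell-1}}n,\qquad Z_{\ell+1}=\frac{16P}{\mu_\ell}\qquad(1\le\ell<L).$$

Each coordinate of $w$ is a fixed *scale* times a *variable*. Identifiers $c$ range over $\{1,\dots,n^3\}$.

- The variables $V_\ell$ ($1\le\ell\le L$) and $H_\ell,M_{\ell,c}$ ($1\le\ell<L$) have scale $\kappa^\ell$.
- The variables $A_{\ell,c},B_\ell$ ($1\le\ell<L$) have scale $k\kappa^\ell$.
- The variable $S$ has scale $\kappa\sqrt{\eta P-1}$.

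The examples are the following polyhedra. Carriers and samplers receive a uniformly random identifier $c$.

| Type | Constraints | Probability |
|---|---|---|
| $\ell$-carrier, $\ell<L$ | $V_\ell=M_{\ell,c}$ | $\mu_\ell$ |
| $\ell$-clipper, $\ell<L$ | $V_\ell\le1$ | $1/(8L)$ |
| $\ell$-sampler, $\ell<L$ | $B_\ell\le A_{\ell,c}$ and $\lvert V_\ell-H_\ell\rvert\le\alpha\Theta+\frac1k-A_{\ell,c}+B_\ell$ | $1/(8L)$ |
| 1-relay | $S\le V_1$ | $1/(2n)$ |
| $\ell$-relay, $2\le\ell\le L$ | $G(V_{\ell-1}+H_{\ell-1}-\frac32)\le V_\ell$ | $1/(2Z_\ell)$ |
| probe | $V_L\le1$ | $\pi$ |
| idle | none | the remainder |

The run starts with $S=G/2$, $B_\ell=\Theta$ and all other variables equal to zero. The point $u=0$ satisfies every constraint. We rescale to $U=1$ at the end of the proof.

## 5. Conclusion

Smoothness, convexity, noise-free data and a random order do not protect the last iterate of multi-epoch SGD. Reshuffling removes the superpolynomial growth, and so does a step size slightly below $1/k$.

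The lower bounds are worst-case statements, and the distribution depends on $n$, $k$ and $\eta$. We leave open the step sizes between $1/k$ and $k^{-1/5}$. Corollary 2 uses uncapped steps and a general joint feature map, so it does not cover binary PA or OM-2 itself.

## References

[1] A. Attia, M. Schliserman, U. Sherman, and T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.

[2] X. Cai and J. Diakonikolas. Last iterate convergence of incremental methods as a model of forgetting. In *Proc. ICLR*, 2025.

[3] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *JMLR*, 7:551–585, 2006.

[4] I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? In *Proc. COLT*, 2022.

[5] I. Evron et al. Continual learning in linear classification on separable data. In *Proc. ICML*, 2023.

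[6] S. Hanneke and A. Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. In *Proc. ALT*, 2021.

[7] M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *Proc. ICML*, 2016.

[8] Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. In *Proc. ICML*, 2020.

[9] J. Luo, F. Orabona, M. Fornoni, B. Caputo, and N. Cesa-Bianchi. OM-2: An online multi-class multi-kernel learning algorithm. Idiap-RR-06-2010, 2010.

[10] A. J. P. Martin and R. L. M. Synge. A new form of chromatogram employing two liquid phases. *Biochemical Journal*, 35, 1941.

[11] K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. In *Proc. NeurIPS*, 2020.

[12] F. Orabona, K. Crammer, and N. Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. *Machine Learning*, 99, 2015.

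[13] I. Safran and O. Shamir. How good is SGD with random shuffling? In *Proc. COLT*, 2020.

[14] M. Schliserman and T. Koren. Stability vs implicit bias of gradient methods on separable data and beyond. In *Proc. COLT*, 2022.

[15] O. Shamir. Gradient methods never overfit on separable data. *JMLR*, 22, 2021.

[16] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *Proc. ICML*, 2013.

[17] W. Swartworth, D. Needell, R. Ward, M. Kong, and H. Jeong. Nearly optimal bounds for cyclic forgetting. In *Proc. NeurIPS*, 2023.

[18] S. Vansover-Hager, T. Koren, and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. In *Proc. ICML*, 2025.

## A. Appendix

### A.1. Proof of Theorem 1

Note that $\Lambda=\sqrt{\eta k}/(60L)$ and $P=4k/\Lambda$. For $C$ large enough, the hypotheses give
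$$\Lambda\ge1024L,\quad \mu_\ell\le\frac8{k^2},\quad \pi\le\frac1{k^2},\quad \eta P\ge10,\quad \Theta(1-\alpha)^k\le\frac1k,\quad 21(1-\eta)^{k/(16L)}\le0.01 .$$
In particular, the table defines a probability distribution. Moreover,
$$U^2\le(G\kappa/2)^2\eta P+\sum_{\ell<L}(\Theta k\kappa^\ell)^2\le k^2/\eta^2 .$$

We first describe the samples on which the mechanism works.

**Lemma 1.** *For an absolute constant $C_1$, the following holds with probability at least $(C_1L)^{-L}/k$. The first example is idle and all identifiers are distinct. There is exactly one 1-relay. One can designate a main $\ell$-relay for each $\ell\le L$ so that (a)–(c) hold for every $\ell<L$, and (d) holds.*

*(a) Call the first and last $\lceil Z_{\ell+1}\rceil$ positions the head and the tail, and call the $k$ positions after the main $\ell$-relay the buffer. The head, that relay, the buffer and the tail are disjoint and occur in this order. The main $(\ell+1)$-relay lies in the tail, and no other $(\ell+1)$-relay lies in the head, buffer or tail.*

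*(b) The buffer contains no $\ell$-carrier and at least $k/(16L)$ $\ell$-clippers. There are at least $k$ $\ell$-samplers. The first one, called the main $\ell$-sampler, precedes all $\ell$-carriers.*

*(c) There are at least $2k$ $\ell$-carriers. More than $8P$ lie in the head, more than $8P$ lie in the tail, and at most $\Delta$ follow the main $(\ell+1)$-relay.*

*(d) Let $N_\ell$ count the $\ell$-carriers after the main $\ell$-relay, and put $\tau_\ell=\sum_{h<\ell}N_h$. Then $P/4\le k-\tau_L\le3P/4$. There are at least $\pi n/2$ probes, and none follows the main $L$-relay.*

*Proof.* Generate each example from two independent labels. The first label is blank with probability $1/2$, equals each carrier, clipper, sampler or probe type with its probability in the table, and is otherwise idle. The second label is used only when the first is blank. It equals "$\ell$-relay" with probability $1/Z_\ell$, where $Z_1=n$, and is otherwise idle.

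For $\ell\ge2$ let $W_\ell=Z_\ell/(512L)=\Delta/(4\mu_{\ell-1})$, so that $W_\ell\ge2k$. Choose an integer $d_\ell\in(W_\ell,2W_\ell]$, for which there are at least $W_\ell/2$ choices. Then $\mu_\ell d_\ell\le k/(4L)$ for $2\le\ell<L$. Next choose an integer $d_1$ with
$$\Big|\sum_{\ell<L}\mu_\ell d_\ell-(k-P/2)\Big|\le1 .$$
There are at least $n/(8k)$ choices, all in $[n/16,n/8]$. Since $\Lambda\ge1024L$, we have $Z_{\ell+1}\le d_\ell/2$. Thus placing the main $\ell$-relay at position $n-d_\ell$ gives the order in (a).

Let $E_d$ be the following event:

- Position 1 has labels (blank, idle), and each position $n-d_\ell$ has labels (blank, $\ell$-relay).
- No other second label is a 1-relay.
- For $\ell\ge2$, no second label is an $\ell$-relay at a position where (a) forbids one.

At most $3Z_\ell$ positions are forbidden for each $\ell$. Using $1-x\ge e^{-2x}$ on $[0,1/2]$, we get $\Pr(E_d)\ge\frac14e^{-6L}\prod_\ell(2Z_\ell)^{-1}$. The events $E_d$ are disjoint, so their union has probability at least $2(C_1L)^{-L}/k$.

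Given $E_d$, the first labels outside the $L+1$ fixed positions keep their independent laws. Each count in (b)–(d), including $\tau_L$, is a sum of independent indicators, so its variance is at most its mean. The conditioning changes each mean by less than 1. We bound the failure probabilities as follows.

- Every required lower bound on a count in (b) and (c), and on the number of probes, is at most about half the mean. The count required to be at most $\Delta$ has mean at most $\Delta/2$. By Chebyshev's inequality, these requirements fail with total probability $O(L^2/k+L/\Delta+1/\Lambda)$.
- The requirement on $\tau_L$ fails with probability at most $k/(P/4-2)^2<0.01$.
- A carrier lies in its buffer or precedes its main sampler with total probability $O(L(k+L)/k^2)$.
- A probe follows the main $L$-relay with probability at most $2W_L\pi=1/(32L)$.
- Two identifiers coincide with probability at most $1/n$.

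For large $C$ the total is below $1/2$. □

Fix a sample as in Lemma 1. We analyze the *pruned run*, in which all relays other than the main ones are treated as idle. At the end we check that it coincides with the true run.

Suppose an inequality $\sum_ic_iX_i\le b$, in variables with scales $s_i$, is violated by $r>0$. The step towards its halfspace is
$$X_i\leftarrow X_i-\eta r\,\frac{c_i/s_i^2}{\sum_hc_h^2/s_h^2}.\tag{1}$$

Fix a level $\ell<L$. Its *lap* $j$ runs from the end of its buffer in epoch $j$ until just before its main relay in epoch $j+1$. Let $g^\ell_j$ be the value of $V_\ell$ at the start of lap $j$, and put $g^\ell_j=0$ for $j\le0$. Call the $\ell$-carriers and the main $\ell$-sampler *cells*, numbered in the order in which a lap visits them. The sampler is cell $N_\ell+1$.

**Lemma 2.** *Throughout the pruned run $V_L\ge0$, and the following hold for each $\ell<L$.*

*(i) When the main $\ell$-relay is reached, $|V_\ell|\le0.02$. From then until the end of the buffer, $V_\ell\in[-0.02,21]$, and $g_j^\ell\in[-0.02,1.01]$. At all other times $V_\ell\in[-0.1,1.1]$. Always $H_\ell\in[-0.1,1.1]$.*

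*(ii) At any moment of lap $j$, let $X$ be either $V_\ell$, with $i$ the number of cells visited so far in the lap, or $H_\ell$, with $i=N_\ell$. There is a random integer $D\ge0$ such that*
$$\mathbb E\min\{g^\ell_{j-D},1\}-0.001\le X\le\mathbb E\,g^\ell_{j-D}+0.001 .\tag{2}$$
*If $i\le2k$ then $\Pr(|D-i|\le\Delta)\ge0.99$. If $i\ge2k$ then $\Pr(D\ge k)\ge0.99$.*

*Proof.* The bound $V_L\ge0$ holds because relays raise $V_L$ and probes never lower it below 1. For the rest we use induction on time. We assume (i) up to the current step and derive both claims after it.

*Relays.* A main relay has violation $r\le G$. For $\ell=1$ this uses that $S$ never increases. So the relay raises $V_\ell$ by at most 20. For $\ell\ge2$, formula (1) shows that it raises $V_\ell$ by $\eta r/1.0002$, and lowers $V_{\ell-1}$ and $H_{\ell-1}$ by at most $\eta G^2\kappa^2=10^{-4}\eta$.

*Samplers.* Call $\alpha\Theta+1/k-A_{\ell,c}+B_\ell$ the *width* of a sampler. If $B_\ell>A_{\ell,c}$, then projecting onto $B_\ell\le A_{\ell,c}$ leaves a width of at least $\alpha\Theta\ge60>|V_\ell-H_\ell|$. This is therefore the projection onto the whole polyhedron.

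In epoch 1, the $h$-th $\ell$-sampler thus obtains $A_{\ell,c}=\alpha(1-\alpha)^{h-1}\Theta$, and the epoch ends with $0\le B_\ell\le1/k$. As long as $0\le B_\ell\le2/k$ afterwards, all samplers except the main one have width at least $\alpha^2\Theta=30$. They never move $V_\ell$ or $H_\ell$.

From epoch 2 on, the main sampler satisfies $B_\ell\le A_{\ell,c}$ with a large slack and has positive width. So at most one of its other two inequalities is violated, with $r\le1.2$, and projecting onto it keeps the others satisfied. By (1), the step moves $V_\ell$ and $H_\ell$ towards each other by $\alpha r/(1+k^{-2})$. It also lowers $A_{\ell,c}$ and raises $B_\ell$ by at most $k^{-2}$.

Hence $B_\ell\le2/k$ for all $k$ epochs, and the width of the main sampler stays in $[1/k,4/k]$. This sampler acts as a carrier with private variable $H_\ell$, up to an error of at most $3\eta/k\le10^{-4}\eta$ in each of $V_\ell$ and $H_\ell$.

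*Cells.* First ignore these errors, the main $(\ell+1)$-relay, and the clippers inside laps. Let $v(i,j)$ and $m(i,j)$ be the shared and private variables after cell $i$ in lap $j$. Then $v(0,j)=g_j^\ell$, $m(i,0)=0$, and
$$v(i,j)=(1-\alpha)v(i-1,j)+\alpha m(i,j-1),\qquad m(i,j)=\alpha v(i-1,j)+(1-\alpha)m(i,j-1).$$
Let $\Gamma$ be geometric on $\{1,2,\dots\}$ with parameter $\alpha$. Let $D_1,D_2,\dots$ be independent, each equal to 0 with probability $1-\alpha$ and otherwise distributed as $\Gamma$. Unrolling the recursion gives
$$m(i,j-1)=\mathbb E\,v(i-1,j-\Gamma),\qquad v(i,j)=\mathbb E\,g^\ell_{j-D_1-\dots-D_i}.$$
We have $\mathbb ED_1=1$, $\operatorname{Var}D_1\le4/\eta$ and $\mathbb E\Gamma^2\le8/\eta^2$.

For $V_\ell$ take $D=D_1+\dots+D_i$. For $H_\ell$ add an independent $\Gamma$, or $\Gamma-1$ once the sampler has been visited in the lap, and recall that $N_\ell\le k$. In both cases $\mathbb E(D-i)^2\le8k/\eta<0.01\Delta^2$ when $i\le2k$. The two probability bounds follow, the second because $\Delta\le k$.

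Now restore the errors and the relay. In each lap they perturb $V_\ell$ at two fixed places and perturb $H_\ell$ twice, each time by at most $10^{-4}\eta$. Perturbations of $V_\ell$ are only averaged downstream. Perturbations of $H_\ell$ decay by a factor $1-\alpha$ per lap. Their total effect on any variable is at most $2\cdot10^{-4}\eta(1+1/\alpha)<0.001$.

Finally, cell steps and clipper steps preserve the coordinatewise order. Omitting clippers can only increase the variables, which gives the upper bound in (2). For the lower bound, replace the input by $\min\{g^\ell_j,1\}$ and every perturbation by its most negative allowed value. This comparison system never exceeds 1, so clippers do not affect it. This proves (ii).

By (2), $V_\ell$ and $H_\ell$ lie in $[-0.1,1.1]$ during laps. They are zero until the main relay is first reached. At the end of a lap $i\ge2k$, so $g^\ell_{j-D}=0$ with probability at least $0.99$, and hence $|V_\ell|\le0.02$. The relay adds at most 20, and the clippers of the buffer reduce any excess over 1 to at most $0.01$. This proves (i). □

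**Lemma 3.** *For $\ell<L$ and $j\le k$,*
$$g_j^\ell\ge1\ \text{ if }\ j-\tau_\ell\in[2\ell\Delta,\,P-2\ell\Delta],\qquad g^\ell_j\le0.1\ \text{ if }\ j-\tau_\ell\notin[-2\ell\Delta,\,6P+2\ell\Delta].$$
*Moreover, $V_L\ge9$ just after the main $L$-relay in epoch $k$.*

*Proof.* By (1), the 1-relay lowers $S$ by $r/P$ and raises $V_1$ by $(\eta-1/P)r$, where $r=\max\{S-V_1,0\}$. Since $|V_1|\le0.02$ on arrival, induction on $j$ shows that
$$\big|S-\tfrac G2(1-1/P)^{j-1}\big|\le0.02$$
on arrival in epoch $j$. For $1\le j\le P$ the relay leaves $V_1\ge-0.02+0.9(10/e-0.04)>1$. For $j\ge6P+1$ it leaves $V_1\le0.06+10e^{-6}<0.1$. Clippers never take a value from above 1 to below 1, so the case $\ell=1$ follows.

Assume the claim for $\ell$. In epoch $j$, the main $(\ell+1)$-relay is visited in lap $j$ of level $\ell$, after $i\in[N_\ell-\Delta,N_\ell]$ cells.

If $j-\tau_{\ell+1}\in[(2\ell+2)\Delta,P-(2\ell+2)\Delta]$, then (2) gives $V_\ell,H_\ell\ge0.98$. The left side of the relay's inequality is then at least $0.46G$, so the relay leaves
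$$V_{\ell+1}\ge-0.02+0.46\,\eta G/1.0002\ge9 .$$
If $j-\tau_{\ell+1}\notin[-(2\ell+2)\Delta,6P+(2\ell+2)\Delta]$, then (2) gives $H_\ell\le0.12$. The relay is not violated, so $g^{\ell+1}_j\le0.02$ when $\ell+1<L$.

This proves the claim for the next level. It also proves the last assertion, since $k-\tau_L\in[P/4,3P/4]=[2L\Delta,P-2L\Delta]$. □

We now verify the pruning. Consider an $(\ell+1)$-relay other than the main one. It is not in the buffer of level $\ell$, and before the first lap it sees $V_\ell=H_\ell=0$. During a lap it is visited after $i$ cells with $|i-N_\ell|>8P$, by Lemma 1(a) and (c).

By (2) and Lemma 3, $V_\ell>0.12$ requires $j-i-\tau_\ell\in[-P,7P]$, and $H_\ell>0.12$ requires $j-N_\ell-\tau_\ell\in[-P,7P]$. These conditions are incompatible, so
$$G(V_\ell+H_\ell-\tfrac32)\le-0.28G<V_{\ell+1}.$$
The pruned relays are therefore satisfied at every visit, and the pruned run is the true run.

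No probe follows the main $L$-relay, so the output has $V_L\ge9$. Every probe then has loss at least $32\kappa^{2L}$, and both $R(w_{kn})$ and $\hat R(w_{kn})$ are at least $\pi\kappa^{2L}$.

Rescale the space by $1/U$. Using Lemma 1, $U^2\le k^3$ and $\Lambda\le k$, both expectations are at least
$$\frac{(C_1L)^{-L}}k\cdot\frac{\Lambda^{L-1}\kappa^{2L}}{nk^3}\ \ge\ \frac1{k^5n}\Big(\frac{\kappa^2\Lambda}{C_1L}\Big)^L .$$
Since $\kappa^2\Lambda$ is a constant multiple of $\eta^{5/2}\sqrt k/L$, the theorem follows. □

### A.2. Proofs of the Corollaries

*Proof of Corollary 1.* Take $L=\lfloor2\log_kn\rfloor-4$. Then $L\ge2$ and $nk^{-5/2}\le k^{L/2}\le nk^{-2}$. For large $n$ we have $CL^4/\eta^5\le(\log_2n)^{10}\le k^{\varepsilon/2}$. Theorem 1 gives the bound $k^{-15/2}n^{-\varepsilon/2}\ge n^{-\varepsilon}$. □

*Proof of Corollary 2.* Use the construction with $\eta=1$ and the same $L$, and fix a sample as in Lemma 1.

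We first bound the length of the path of the run. At each level, the sum $|V_\ell|+|H_\ell|+\sum_c|M_{\ell,c}|$ is increased only by relays, so it stays below $21k$. Each $M_{\ell,c}$ changes at most once per epoch, so these variables move by at most $42k$ in total per epoch. Clippers and probes move $V_\ell$ by at most $21k$ overall. Steps on $B_\ell\le A_{\ell,c}$ lower $B_\ell$ by at most $\Theta+1$ overall. There remain at most $2L$ steps per epoch, each of length at most 1. Taking the scales into account, the path has length at most $k^3$.

Translate the starting point to zero and enlarge the space by the factor $\kappa^{-L}$. Call the resulting run $x_t$ and the common feasible point $u'$. Write each inequality as $a\cdot x\ge b$ with $\|a\|=1$, so that $|b|\le2k\kappa^{-L}$. Put $\delta=\kappa^{2L}/(8k^5)$ and associate with this inequality the vector
$$z=(a,\ \delta,\ -\delta b).$$
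With the idle example associate $z=(0,\delta/2,\delta/2)$.

Each example now has at most three vectors, and we repeat one if needed to have exactly three. Give the correct label the feature vector 0 and the three wrong labels the vectors $-z$. All $\|z\|\le2$, and $(u',1/\delta,1/\delta)$ certifies margin $\gamma\ge\delta/4$. This is $n^{-o(1)}$ because $L=O(\log n/\log\log n)$.

Let $w_t$ be the run of PA, and put $\tilde w_t=(x_t,1/\delta,1/\delta)$. Then $\tilde w_t\cdot z=1+a\cdot x_t-b$, and $\tilde w_t\cdot z=1$ for the idle example. The first example is idle, so $w_1=\tilde w_1$. We show by induction that $\|w_t-\tilde w_t\|\le1/(2k)$. Under this hypothesis PA acts at both points as the projection onto a single convex set:

- For examples with one distinct vector, the set is a halfspace.
- A carrier has vectors $z_\pm=(\pm a,\delta,0)$. The middle coordinate of $w_t$ never decreases, so the two margins sum to at least 2 before and after the step. The set is the intersection of the two halfspaces.
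- For a sampler, the proof of Lemma 2 shows that $x_t$ satisfies two of the three inequalities with slack at least $1/k$. The set is the remaining halfspace.

If $x_t$ moves by $ra$, the projection of $\tilde w_t$ differs from $\tilde w_{t+1}$ by
$$r\,\Big\|\frac z{\|z\|^2}-(a,0,0)\Big\|\le r\delta\sqrt{1+b^2}\le4k\kappa^{-L}\delta r .$$
Projections are nonexpansive, so the accumulated error is at most $4k\kappa^{-L}\delta\cdot k^3\kappa^{-L}=1/(2k)$. This completes the induction.

At the end the probe has $\tilde w_{kn}\cdot z\le-7$, so PA misclassifies it. The expected test error is at least $\pi(C_1L)^{-L}/k$. This exceeds the bound of Theorem 1, and hence $n^{-\varepsilon}$. □

### A.3. Proof of Theorem 2

The proof combines comparison with an earlier iterate, due to Shamir and Zhang [16] and used for smooth losses in [1], with stability in the style of [7, 8].

Let $f_t$ be the loss used at time $t$, and put $a_t^2=\mathbb Ef_t(w_t)$ and $\varphi_t^2=\mathbb ER(w_t)$. In both parts $\eta\le1/2$. Convexity and $\|\nabla f\|^2\le2f$ give, for every $v$,
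$$2\eta(1-\eta)f_t(w_t)\le2\eta f_t(v)+\|w_t-v\|^2-\|w_{t+1}-v\|^2 .\tag{3}$$
With $v=u$ this yields $\sum_ta_t^2\le U^2/\eta$.

**Lemma 4.** *Fix times $s_0\le m$, put $N=m-s_0+1$, and let $J\ge\max\{1,\log_2N\}$ be an integer. Suppose that $|(\mathbb Ef_t(w_s))^{1/2}-\varphi_s|\le\sigma_t$ for $s_0\le s\le t<m$. Suppose also that $\sum_{t=s}^{m-1}\sigma_t^2\le(m-s+1)\bar\sigma^2$ for all $s\in[s_0,m]$. Then*
$$\varphi_m\le e^{2\eta J}\Big(\frac U{\sqrt{\eta N}}+7J\bar\sigma\Big).$$

*Proof.* We may use a fresh example at time $m$, since this does not change $w_m$. Then we can take $\sigma_m=0$. Write $\langle\cdot\rangle_s$ for the root mean square over the times $s,\dots,m$. Sum (3) with $v=w_s$ and with $v=u$, and apply Minkowski's inequality. This gives
$$\langle\varphi\rangle_s\le\langle a\rangle_s+\bar\sigma\le\frac{\varphi_s+\bar\sigma}{\sqrt{1-\eta}}+\bar\sigma\le(1+\eta)\varphi_s+3\bar\sigma,\qquad \langle\varphi\rangle_{s_0}\le\frac U{\sqrt{\eta N}}+\bar\sigma .$$

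Let $\nu_j$ be the minimum of $\varphi$ over the last $\min\{2^j,N\}$ times, attained at $s$. If $\nu_j<\nu_{j-1}$, then at least half of the times in $[s,m]$ have $\varphi\ge\nu_{j-1}$. In that case $\langle\varphi\rangle_s\ge(\nu_j+\nu_{j-1})/2$. So in all cases
$$\nu_{j-1}\le(1+2\eta)\nu_j+6\bar\sigma .$$
Iterating from $\nu_J\le\langle\varphi\rangle_{s_0}$ down to $\nu_0=\varphi_m$ proves the lemma. □

To obtain $\sigma_t$, replace the example used at time $t$ by an independent copy at all its visits, and call the new run $w'$. Then $\mathbb Ef_t(w'_s)=\varphi_s^2$. The distance between the two runs grows only at these visits, each time by at most $\eta$ times the sum of the two gradient norms. The two runs have the same law, and $\sqrt{2f}$ is 1-Lipschitz. So we may take $\sigma_t$ to be $2\eta$ times the sum, over the earlier visits to that example, of the square roots of its expected losses.

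*Part (b).* Let $s_0=(k-1)n$ and $m=kn$. The example used at a given time of the last epoch has a uniformly random index, independent of the earlier epochs. Its expected loss in an earlier epoch is therefore the average of $a_t^2$ over that epoch. By the Cauchy–Schwarz inequality,
$$\sigma_t\le2\eta\sqrt{\frac kn\sum_sa_s^2}\le2U\sqrt{\frac{\eta k}n}.$$
Lemma 4 with $J=\lceil\log_2(n+1)\rceil$ gives the claim.

*Part (a).* Let $s_0=0$ and $J=\lceil\log_2(kn+1)\rceil$. At every visit to position $i$ we may use
$$\sigma^{(i)}=2\eta\sum_{j=0}^{k-1}a_{jn+i-1}.$$
Put $Y=\max_i\sqrt i\,\sigma^{(i)}$. The sequence $1/h$ is decreasing and $\sum_{h\le n}1/h\le J$. So its average over any suffix of $\{1,\dots,i\}$ is at most $J/i$. Hence Lemma 4 applies with $\bar\sigma=Y\sqrt{J/i}$ at $m=jn+i-1$, and with $\bar\sigma=Y\sqrt{J/n}$ at $m=kn$.

We have $jn+i\ge(j+1)i$, and $a_m\le\varphi_m+\sigma^{(i)}$ at $m=jn+i-1$. Therefore, for an absolute constant $C_2$,
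$$a_{jn+i-1}\le\frac{C_2}{\sqrt i}\left(\frac U{\sqrt{\eta(j+1)}}+J^{3/2}Y\right).$$
Summing over $j$ gives
$$Y\le4C_2U\sqrt{\eta k}+2C_2\eta kJ^{3/2}Y .$$
For $c$ small enough the last coefficient is at most $1/2$, so $Y\le8C_2U\sqrt{\eta k}$. Lemma 4 at $m=kn$ now gives
$$\varphi_{kn}=O\Big(\frac U{\sqrt{\eta kn}}\,\big(1+\eta kJ^{3/2}\big)\Big)=O\Big(\frac U{\sqrt{\eta kn}}\Big),$$
which is the stated bound. □
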